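\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator*{\avg}{\mathrm{avg}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cS}{\mathcal{S}}

\title{Approximating a RUM from $k$-Slates with One Greedy Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of fitting a Random Utility Model (RUM) to the winner distributions of all slates of a fixed size $k$. Chierichetti, Giacchini, Kumar, Panconesi, and Tomkins showed that the least average error can be attained, up to any additive constant, in time $n^{O(k)}$. Their proof runs the ellipsoid method on top of an approximation scheme for dense constraint satisfaction. We give a short, self-contained proof that invokes neither. Our algorithm guesses the utilities of a constant number of random items, and then lets all the items choose their own utilities, greedily and simultaneously. A small random perturbation of the costs makes this single step succeed. The analysis needs only the variance of a sample mean and Markov's inequality.
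\end{abstract}

\section{INTRODUCTION}

A model of discrete choice describes which item a user picks from a \emph{slate} of alternatives. In a \emph{Random Utility Model (RUM)}, the user draws a ranking of the $n$ items from a fixed distribution and picks the top-ranked item of the slate. Observed choice frequencies need not agree with any RUM, and so one looks for the RUM that comes closest to them.

The main theorem of \citet[Theorem~8]{cgkpt23} says that this can be done efficiently. For constant $k$ and $\delta$, given the winner distributions of all slates of size $k$, a randomized algorithm finds in time $n^{O(k)}$ a RUM whose average $\ell_1$-error is within $\delta$ of the minimum. The proof has several layers. It dualizes a linear program (LP) with a variable for each permutation, solves the dual by binary search and the ellipsoid method with an approximate separation oracle, and recovers a primal solution. The oracle solves a hypergraph version of feedback arc set, which is in turn reduced to a dense constraint satisfaction problem (CSP). The approximation scheme for dense CSPs is then quoted from the literature.

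\paragraph{Our Contributions.}
We prove the same theorem from scratch, in two short steps.

{\em (i)} Up to a small average error, a RUM is described by giving each item a \emph{label} from an alphabet of constant size, in such a way that the error on a slate depends only on the labels in that slate. We can thus search for the whole RUM at once, rather than for one permutation at a time. This removes the LP and everything that comes with it.

{\em (ii)} A nearly optimal labeling can be found by one greedy step. We charge each item a small random \emph{toll} for each label, guess the labels of a sample, and give each item the label that looks cheapest against the sample. An item can miss its label in the perturbed optimum only if one of its tolls falls in a short interval. This observation replaces the quoted theorem on dense CSPs, and in fact proves it.

The running time is $O(n^k)$ for a constant probability of success. To keep the proof short, we let the hidden constant be doubly exponential in $k/\delta$. A refinement, which the main proof does not use, runs in time $2^{\poly(k/\delta)} \cdot n$ and reads only $\poly(k/\delta)\cdot n$ slates.

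\paragraph{Previous Work.}
The case $k=2$ is due to \citet{ackpt22}, who also use the ellipsoid method. For general $k$, we know of no proof other than that of \citet{cgkpt23}; their later work \citep{cgkpt24} studies what small slates reveal about large ones. Both ingredients of step (i) are known. Sparsifying a RUM by sampling appears in \citet{fjs10} and \citet{ckt21}. Cutting a permutation into intervals appears in \citet{fk99} and in the oracle of \citet{cgkpt23}. We apply the two to the unknown optimal RUM, before any optimization takes place.

Dense CSPs have been approximated by LP rounding \citep{akk99,yz14}, by regularity \citep{fk99}, and by greedy methods. The greedy methods are the most elementary, but they are sequential. They label one block after another and use a hybrid argument \citep{ggr98,bhhs11,bccfm26}, or one variable after another and use a martingale \citep{ms08,y14}. The recent sharp sampling bound for Max-Cut of \citet{bk26} uses minimax and contraction inequalities, and recovers a cut from an LP. Step (ii) has no relaxation and no sequence of intermediate solutions to keep track of.

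Guessing the labels of a sample goes back to \citet{akk99} and \citet{dlv96}. The algorithm closest to ours is that of \citet{ks09}: without the tolls, our estimator and greedy step are the first stage of their scheme for ``fragile'' dense CSPs. \citet{bdls13} use sampling in a similar way on stable dense instances of Max-Cut. In those works, a hypothesis on the instance makes variables clearly prefer their optimal labels. We create such a preference in an arbitrary instance, by the argument behind the isolation lemma of \citet{mvv87}; see also \citet{bv06}. We have not seen this combination elsewhere.

\paragraph{Organization.}
The definitions are in Section~\ref{sec:prelim}. Sections~\ref{sec:labels} and~\ref{sec:alg} carry out steps (i) and (ii), and Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:few} contains the optional refinement.

\section{PRELIMINARIES}\label{sec:prelim}

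Write $[n]=\{1,\ldots,n\}$, and let $\cS=\binom{[n]}{k}$ be the family of slates of size $k$, where $1\le k\le n$. If $\pi$ is a permutation of $[n]$, then $\pi(S)$ stands for the top item of $S$ according to $\pi$.

\begin{definition}[RUM and average error]
A \emph{RUM} $R$ is a distribution over the permutations of $[n]$. Its \emph{winner distribution} $R_S$ is the law of $\pi(S)$ for $\pi\sim R$. Given a distribution $D_S$ over each $S\in\cS$, we set
\[
\err(R)=\avg_{S\in\cS}|R_S-D_S|_1
\qquad\text{and}\qquad
\epsilon_1=\min_R\err(R).
\]
\end{definition}

\begin{problem}[RUM fitting]\label{prob:rum}
Given $\{D_S\}_{S\in\cS}$ and $0<\delta<1$, output a RUM $R$ with $\err(R)\le\epsilon_1+\delta$.
\end{problem}

As in \citet[Section~5]{cgkpt23}, all the $k$-slates are given, $k$ and $\delta$ are constants, and algorithms may be randomized. Arithmetic operations and uniform random draws have unit cost. We will reduce Problem~\ref{prob:rum} to the following dense CSP.

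\begin{problem}[Labeling]\label{prob:label}
Let $\Sigma$ be an ordered set of $q\ge2$ labels. A \emph{labeling} is a vector $x\in\Sigma^n$. For each $S\in\cS$ we are given a cost $f_S(x)\in[0,1]$ that depends only on $(x_i)_{i\in S}$. The goal is to minimize $F(x)=\avg_{S\in\cS}f_S(x)$.
\end{problem}

If $Z$ is the mean of $s$ independent random variables with values in $[0,1]$, then
\begin{equation}\label{eqn:var}
\ex\,|Z-\ex Z|\le\sqrt{\mathrm{Var}\,Z}\le\frac1{2\sqrt s}.
\end{equation}

\section{FITTING RUMS WITH LABELINGS}\label{sec:labels}

Think of $m$ equally likely users, each of whom gives every item a utility in $[m]$. The label of item $i$ is the list $x_i=(x_i(1),\ldots,x_i(m))$ of its utilities, so that $\Sigma=[m]^m$. Given $x\in\Sigma^n$, let $\sigma_j$ rank the items $i$ by decreasing $x_i(j)$, with ties going to the smaller $i$. Let $R^x$ be the RUM that returns $\sigma_j$ for a uniform $j\in[m]$. Note that $R^x_S$ depends only on the labels of the items of $S$.

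\begin{theorem}\label{thm:labels}
For each RUM $R$ and each $m\ge1$, there is a labeling $x$ over $[m]^m$ such that
\[
\avg_{S\in\cS}|R^x_S-R_S|_1\le\frac{k}{2\sqrt m}+\frac{k^2}{m}.
\]
\end{theorem}
\begin{proof}
Draw $\pi_1,\ldots,\pi_m$ independently from $R$, and let $Q$ be the RUM that returns $\pi_j$ for a uniform $j\in[m]$. For $i\in S$, the value $Q_S(i)$ is a mean of $m$ independent indicators with expectation $R_S(i)$. By~\eqref{eqn:var}, we can fix an outcome for which $\avg_S|Q_S-R_S|_1\le k/(2\sqrt m)$.

Cut each $\pi_j$ into $m$ (possibly empty) intervals of at most $\lceil n/m\rceil$ items, numbered from the bottom. Let $x_i(j)$ be the number of the interval containing $i$. An item shares its interval with at most $\lceil n/m\rceil-1\le(n-1)/m$ others. So, for each $j$, at most a $\binom k2/m$ fraction of the slates have two items in one interval, and all other slates satisfy $\sigma_j(S)=\pi_j(S)$. Since $|R^x_S-Q_S|_1$ is at most twice the fraction of $j$ with $\sigma_j(S)\ne\pi_j(S)$, its average over $S$ is at most $k^2/m$. The triangle inequality completes the proof.
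\end{proof}

\section{AN ALGORITHM FOR THE LABELING PROBLEM}\label{sec:alg}

We first define the cost of giving label $a$ to item $i$. Let $x[i\to a]$ be $x$ with its $i$th label replaced by $a$. For $T\in\binom{[n]}{k-1}$, consider the quantity
\[
\begin{cases}
f_{T\cup\{i\}}(x[i\to a])&\text{if } i\notin T,\\
0&\text{if } i\in T.
\end{cases}
\]
Let $h_i(a,x)$ be its average over all $T$, and let $\hat h_i(a,x)$ be its average over a sample $T_1,\ldots,T_s$. The latter depends on $x$ only through the restriction $z$ of $x$ to $T_1\cup\cdots\cup T_s$, so we may also write it as $\hat h_i(a,z)$. Relabeling $i$ affects only the slates that contain $i$, and hence
\begin{equation}\label{eqn:move}
F(x[i\to a])-F(x)=\kappa\cdot\bigl(h_i(a,x)-h_i(x_i,x)\bigr),
\quad\text{where}\quad
\kappa=\frac{\binom n{k-1}}{\binom nk}=\frac{k}{n-k+1}\le\frac{k^2}n.
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
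\STATE Draw $s=N^4$ independent uniform sets $T_1,\ldots,T_s\in\binom{[n]}{k-1}$, and let $U$ be their union
\STATE For each $i\in[n]$ and $a\in\Sigma$, draw an independent uniform toll $r_i(a)\in\left\{\frac1{N^2},\frac2{N^2},\ldots,\frac N{N^2}\right\}$
\FOR{each guess $z\in\Sigma^U$}
\STATE Form a candidate labeling by giving each $i\in[n]$ the first label $a$ that minimizes $\hat h_i(a,z)+r_i(a)$
\ENDFOR
\RETURN a candidate with the smallest value of $F$
\end{algorithmic}
\caption{One greedy step for Problem~\ref{prob:label}, with an integer parameter $N\ge1$.\label{alg:toll}}
\end{algorithm}

To see what the tolls in Algorithm~\ref{alg:toll} are for, consider Max-Cut on a complete graph. Without tolls, all the vertices outside $U$ would see the same costs and move to the same side. With tolls, we show that one of the candidates nearly coincides with the optimum of the perturbed instance.

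\begin{theorem}\label{thm:toll}
For constant $k,q,N$, Algorithm~\ref{alg:toll} runs in time $O(n^k)$. Its output $\tilde x$ satisfies
\[
\ex\,F(\tilde x)\le\min F+\frac{k^2+2kq}{N}.
\]
\end{theorem}
\begin{proof}
There are at most $q^{ks}$ candidates. Each is built in time $O(n)$ and evaluated in time $O(n^k)$.

Let $x^\star$ be the lexicographically first minimizer of the perturbed cost
\[
G(x)=F(x)+\kappa\sum_{i\in[n]}r_i(x_i).
\]
As $0\le G-F\le k^2/N$, we have $F(x^\star)\le\min F+k^2/N$. Let $\hat x$ be the candidate obtained when $z$ is the restriction of $x^\star$ to $U$. We claim that, for each item $i$ and label $b$,
\begin{equation}\label{eqn:claim}
\Pr\left[\hat x_i=b\ne x^\star_i\right]\le\frac2N.
\end{equation}
Given the claim, $\hat x$ and $x^\star$ disagree somewhere on a fixed slate with probability at most $2kq/N$. Thus $\ex F(\tilde x)\le\ex F(\hat x)\le\ex F(x^\star)+2kq/N$, and the theorem follows.

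To prove~\eqref{eqn:claim}, let $y$ be the lexicographically first minimizer of $G$ among the labelings that do not give label $b$ to $i$, and let $a=y_i$. Observe that $y$ is determined by the tolls other than $r_i(b)$. Suppose that $\hat x_i=b\ne x_i^\star$. Then $x^\star=y$, and
\begin{equation}\label{eqn:sandwich}
h_i(a,y)-h_i(b,y)\;\le\; r_i(b)-r_i(a)\;\le\;\hat h_i(a,y)-\hat h_i(b,y).
\end{equation}
The left inequality is $G(y)\le G(y[i\to b])$, rewritten using~\eqref{eqn:move}. The right one holds because the greedy step chose $b$ over $a$.

Now fix the sample and all the tolls except $r_i(b)$. Then~\eqref{eqn:sandwich} confines $r_i(b)$ to a fixed (possibly empty) interval of length at most
\[
L=|\hat h_i(a,y)-h_i(a,y)|+|\hat h_i(b,y)-h_i(b,y)|.
\]
This interval contains at most $N^2L+1$ of the $N$ equally likely values of $r_i(b)$. Since $y$ is independent of the sample, \eqref{eqn:var} gives $\ex L\le1/\sqrt s=1/N^2$. So the probability in~\eqref{eqn:claim} is at most $(N^2\,\ex L+1)/N\le2/N$.
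\end{proof}

\section{RECOVERING A RUM FROM $k$-SLATES}\label{sec:main}

Combining the two steps yields the theorem of \citet{cgkpt23}.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$ and a constant $0<\delta<1$. For each $0<\gamma\le\frac12$, Problem~\ref{prob:rum} can be solved with probability at least $1-\gamma$ in time $O(n^k\log\frac1\gamma)$. In particular, time $n^{O(k)}$ suffices for failure probability $2^{-n}$.
\end{theorem}
\begin{proof}
Take $m=\lceil4k^2/\delta^2\rceil$, $\Sigma=[m]^m$, and $f_S(x)=\frac12|R^x_S-D_S|_1$. This is an instance of Problem~\ref{prob:label} with $q=m^m$ and $\err(R^x)=2F(x)$. Theorem~\ref{thm:labels}, applied to an optimal RUM, gives
\[
2\min F\le\epsilon_1+\frac\delta4+\frac{\delta^2}4\le\epsilon_1+\frac\delta2.
\]
Run Algorithm~\ref{alg:toll} with $N=\lceil8(k^2+2kq)/\delta\rceil$. By Theorem~\ref{thm:toll}, the non-negative variable $F(\tilde x)-\min F$ has expectation at most $\delta/8$. By Markov's inequality, it is at most $\delta/4$ with probability at least $1/2$, and in that case $\err(R^{\tilde x})\le\epsilon_1+\delta$. We return the best RUM found in $\lceil\log_2\frac1\gamma\rceil$ independent runs.
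\end{proof}

\paragraph{Size of the Output.}
The returned RUM is uniform over a list of $\lceil4k^2/\delta^2\rceil$ permutations, and its labeling takes $O(n)$ bits. No separate sketching step is needed.

\section{A NON-ADAPTIVE UPPER BOUND}\label{sec:few}

The proof of the main theorem is complete. We now show that two changes to Algorithm~\ref{alg:toll} reduce both the hidden constant and the number of slates read. For the average error, $O(n)$ slates turn out to be enough, in line with the sublinear algorithms for dense problems of \citet{ggr98} and \citet{y14}. The $\Omega(n^k)$ lower bound of \citet[Theorem~9]{cgkpt23} does not apply, as it concerns the error on the worst slate.

In place of~\eqref{eqn:var}, we use a standard consequence of Hoeffding's lemma \citep[Chapter~2]{blm13}. If each of the (possibly dependent) variables $Z_1,\ldots,Z_M$ is a mean of $s$ independent random variables with values in $[0,1]$, then
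\begin{equation}\label{eqn:max}
\ex\max_{\ell\in[M]}|Z_\ell-\ex Z_\ell|\le\sqrt{\frac{\ln(2M)}{2s}}.
\end{equation}

\begin{theorem}\label{thm:few}
Problem~\ref{prob:rum} can be solved with probability at least $2/3$ in time $2^{\poly(k/\delta)}\cdot n$, by reading $D_S$ for $\poly(k/\delta)\cdot n$ slates chosen non-adaptively.
\end{theorem}
\begin{proof}
Keep $m$, $\Sigma$, $q$, and $f_S$ from the proof of Theorem~\ref{thm:main}. Set $N=\lceil24(k^2m+2km^2)/\delta\rceil$ and $s=\lceil2N^4\ln(2q)\rceil$; both are $\poly(k/\delta)$.

The first change is to charge a toll per coordinate. For $i\in[n]$ and $j,c\in[m]$, draw independent uniform $\rho_{i,j,c}\in\{1/N^2,\ldots,N/N^2\}$, and let $r_i(a)=\sum_{j}\rho_{i,j,a(j)}$. Define $G$, $x^\star$, and $\hat x$ as before, so that $F(x^\star)\le\min F+k^2m/N$.

Fix $i,j,c$ and write $\rho=\rho_{i,j,c}$. Let $y$ be the first minimizer of $G$ subject to $y_i(j)\ne c$, and let $a=y_i$. Let $b$ be the first minimizer of $\hat h_i(b,y)+r_i(b)$ subject to $b(j)=c$. Neither $y$ nor $b$ depends on $\rho$, which is absent from the first minimization and is a common additive term in the second. If $\hat x_i(j)=c\ne x^\star_i(j)$, then $x^\star=y$ and $\hat x_i=b$, so~\eqref{eqn:sandwich} holds. Given all the other random choices, this confines $\rho$ to an interval of length at most
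\[
L=2\max_{a'\in\Sigma}|\hat h_i(a',y)-h_i(a',y)|.
\]
Since $y$ is independent of the sample, \eqref{eqn:max} gives $\ex L\le1/N^2$, and the event again has probability at most $2/N$. A slate involves $km^2$ triples $(i,j,c)$. Hence
\[
\ex F(\hat x)\le\min F+\frac{k^2m+2km^2}{N}\le\min F+\frac\delta{24}.
\]

The second change is in the last line of the algorithm. There are at most $M=q^{ks}$ candidates. We return the one with the least average cost on $s'=\lceil(48/\delta)^2\ln(2M)\rceil$ fresh independent uniform slates. By~\eqref{eqn:max}, the largest estimation error over the candidates has expectation at most $\delta/48$. So the output satisfies $\ex F(\tilde x)\le\ex F(\hat x)+\delta/24\le\min F+\delta/12$. With probability at least $2/3$ we then have $F(\tilde x)\le\min F+\delta/4$, and thus $\err(R^{\tilde x})\le\epsilon_1+\delta$.

The algorithm reads only the slates of the form $T_\ell\cup\{i\}$ and the $s'$ fresh ones. These are at most $sn+s'$ slates, chosen without looking at the input. Finally, $M=2^{\poly(k/\delta)}$, and each candidate is built and scored in time $q\cdot\poly(k/\delta)\cdot n$.
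\end{proof}

\section{CONCLUSIONS}

We have shown that a nearly best-fitting RUM can be found by guessing the utilities of a few items and taking one greedy step with randomly perturbed costs. In particular the ellipsoid method can be avoided, as \citet{cgkpt23} asked. The enumeration of guesses makes our algorithm impractical as it stands. It would be interesting to know whether, on natural data, a cheaper search over the guesses retains a guarantee.

\end{document}
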